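# Sharp Rates for the Average Gradient Norm in Non-Convex Stochastic Optimization with Heavy Tails and Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** High probability analyses of clipped gradient methods bound the average gradient norm over the points where gradients are sampled. Li and Liu proved such bounds for stochastic gradients with a bounded $\alpha$-th moment, and suggested extending them to second-order smooth objectives. We determine how far bounds of this form can be improved, by any algorithm and under smoothness of any order. For every order $p\ge2$, tail index $\alpha\in(1,2]$ and power $q\in[1,2]$ of the norm, we prove a lower bound and a high probability upper bound whose exponents match up to an arbitrarily small loss. For squared norms, the rate agrees with that of returning a single stationary point when $p=2,\ \alpha\le9/5$ or $p=3,\ \alpha\le7/4$, and it is polynomially slower otherwise. Derivatives beyond the third do not improve the exponent when $\alpha\ge6/5$, whereas each further derivative improves it when $\alpha<6/5$.

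## 1 Introduction

Most large learning problems are solved by stochastic gradient methods. For a non-convex objective $F$, progress is usually measured by
$$\mathcal A_T=\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^q ,$$
where $\mathbf w_t$ is the point at which the $t$-th stochastic gradient is taken. A bound on $\mathcal A_T$ describes the whole run, and so says more than a bound at one output point.

Gradient noise is often heavy-tailed, and clipping is the usual remedy. Under a bounded $\alpha$-th moment, Li and Liu [11] analyze clipped SGD, clipped momentum, clipped AdaGrad and a clipped accelerated template. Their four optimization theorems all bound $\mathcal A_T$, with $q=1$ or $q=2$. Up to logarithms, the rate is $T^{-q(\alpha-1)/(3\alpha-2)}$, which is optimal when only the gradient is Lipschitz [17].

More smoothness makes a single stationary point easier to find. Cutkosky and Mehta [6] obtain a faster rate with a Lipschitz Hessian. Li and Liu list that rate beside their own and suggest that the technique carries over to clipped SGD. However, the method of [6] samples gradients at extrapolated points, and its guarantee concerns other points. The best possible bound on $\mathcal A_T$ has therefore remained unclear.

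This paper finds the optimal exponent for all $p$, $\alpha$ and $q$. Heavy tails enter through a simple trade-off. Put $\beta=\alpha/(\alpha-1)$. Estimating a gradient of size $s$ to constant relative accuracy takes about $s^{-\beta}$ samples, and each adds $s^q$ to the sum. When $\beta>q$, large gradients are thus cheaper to measure than small ones, and an algorithm gains by overshooting on purpose. The rate depends on how much overshooting a smooth objective can prevent. Table 1 displays the outcome.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 concludes, and Section 6 collects two standard tools. The proofs are in the Appendix.

## 2 Related Work

**Returning One Point.** With $p$ Lipschitz derivatives, finding one $\epsilon$-stationary point takes about $\epsilon^{-(\beta+1+1/p)}$ stochastic gradients. Upper bounds appear in [6, 9], and lower bounds for zero-respecting algorithms in [1, 14]. With exact gradients, the complexity is about $\epsilon^{-7/4}$ for $p=2$ and $\epsilon^{-5/3}$ for $p\ge3$. These rates are attained in [4]. Zhou [18] proved the matching deterministic lower bounds, improving on [5], and [16] treats randomized algorithms for $p=2$.

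**Guarantees at the Query Points.** Drori and Shamir [7] prove lower bounds for the iterates of SGD itself. Raginsky and Rakhlin [13] observe, for convex problems, that queries close to the optimum carry little information. Shamir [15] separates regret from optimization error for derivative-free methods. To our knowledge, the best published bounds for $\mathcal A_T$ under higher-order smoothness are the single-point lower bounds and the upper bounds for $p=1$. Our results close the gap between these exponents.

**Techniques.** The lower bound uses chains, a quartic potential and random rotations from [5], and Bernoulli masking from [2]. It lengthens links by quadratic paths as in [10, 18]. The algorithm borrows recursive Chebyshev iteration [3], nested gradient differences [19], and the idea of turning a failed run into descent [4]. Bounding the low derivatives of a nonnegative function by its fourth derivative is familiar from [8].

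## 3 Preliminaries

### 3.1 Notations

We minimize $F:\mathbb R^d\to\mathbb R$, which plays the role of the empirical risk in [11]. At time $t$, an algorithm chooses $\mathbf w_t$ from the earlier replies and its own randomness. It then receives $g(\mathbf w_t;z_t)$, where the $z_t$ are i.i.d. Norms are Euclidean or the induced operator norms, and $D^nF$ is the $n$-th derivative. The letters $c,C$ denote positive constants that do not depend on $T$, $d$ or the confidence level $\delta$.

### 3.2 Assumptions

**Assumption 1.** We have $F(0)-\inf F\le\Delta$, and the derivatives of $F$ of orders $1,\dots,p$ are $L$-Lipschitz.

**Remark 2.** The case $p=1$ is the smoothness used in [11], and $p=2$ is second-order smoothness. We take $p\ge2$ throughout.

**Assumption 3.** For some $\alpha\in(1,2]$ and every $\mathbf w$, we have $\mathbb E\,g(\mathbf w;z)=\nabla F(\mathbf w)$ and $\mathbb E\|g(\mathbf w;z)\|^\alpha\le G^\alpha$.

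**Remark 4.** These are the only properties of the stochastic gradient used in the optimization proofs of [11]. We do not assume a finite sum with a fixed number of terms. The moment is uncentered, so our hard instances must satisfy $\|\nabla F\|\le G$ everywhere.

## 4 Main Results

Fix $q\in[1,2]$ and recall that $\beta=\alpha/(\alpha-1)\ge2$. Define
$$\kappa_0=\min\Big\{1-\frac1p,\frac23\Big\},\qquad 
\kappa=\begin{cases}\dfrac{(p-1)(\beta-q)}{p\beta-3q}&\text{if } p\ge4\text{ and }\beta>3q,\\[2mm] \kappa_0&\text{otherwise,}\end{cases}$$
and
$$E=2+\max\Big\{q-\frac{\kappa_0}2,\ \beta-\kappa\Big\}.$$
In the first case $2/3<\kappa<1-1/p$. We show that the optimal rate for $\mathcal A_T$ is $T^{-q/E+o(1)}$.

### 4.1 Lower Bound

**Theorem 5.** Fix $p,\alpha,q,L,G,\Delta$, and let $d\ge CT^C$. For every algorithm there is an instance satisfying Assumptions 1 and 3 on which, with probability at least $1/2$,
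$$\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^q\ge c\,T^{-q/E}.$$

**Remark 6.** The instance is a chain whose links must be discovered one at a time. Each discovery adds at least a constant, on average, to the sum. This gives the first term of $E$.

The second term comes from preventing overshooting. Overshooting a link by a factor $Y$ multiplies the chance of discovering the next one by $Y^\beta$. A quartic wall multiplies the cost by $Y^{3q}$, which explains the threshold $\beta=3q$. Beyond this threshold the wall must be much steeper than the valley it surrounds. We use a quartic polynomial that vanishes on a twisted cubic curve and has no other critical points. The coordinate that feeds the next link is bounded along the curve, so it can be amplified only by climbing the wall.

### 4.2 Upper Bound with Clipping

Divide $F$ and $g$ by a constant so that $L,G\le1$. A *measurement* with tolerance $\zeta$ is the clipped mean of Lemma 9, with failure probability $\delta/(2T)$. Fix an integer $J$ and set
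$$\epsilon=T^{-1/E},\qquad\gamma=\epsilon^\kappa,\qquad 
\lambda=\begin{cases}\gamma&\kappa=\kappa_0,\\ \gamma^{2/(p-1)}&\kappa>\kappa_0,\end{cases}$$
$$B=\lambda^{-1/J},\qquad\theta=B^{-4},\qquad D=\theta^4\epsilon^2/\gamma .$$
For $0\le j\le J$ let $\lambda_j=B^{-j}$. Let $r_j=\lambda_j$ if $p=2$, and $r_j=\sqrt{\lambda_j}$ if $p\ge3$. Put $\lambda_1'=\lambda_1$ and $\lambda_j'=\lambda_j/(1-1/B)$ for $j\ge2$.

The method works in coordinates centered at a point called the *anchor*. Algorithm 1 estimates the gradient of a local Moreau envelope of $F$ with parameter $\lambda_j$.

> **Algorithm 1** $\mathsf{Grad}_j(x;\vartheta,s)$
>
> 1. If $j=0$, then for $z=1,\frac12,\frac14,\dots$ measure $\nabla F(x)$ with tolerance $\vartheta z/2$. Return the first estimate $\hat g$ for which $\|\hat g\|\ge2z$ or $z\le s$.
> 2. Otherwise set $u=x$, and repeat lines 3–4 $\lceil\log_2(B/\vartheta)\rceil+6$ times.
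> 3. Set $f=\mathsf{Grad}_{j-1}(u;\vartheta/100,s)+\lambda_j'(u-x)$.
> 4. Run the solver of Lemma 10 with $a=\lambda_j/2$ and right-hand side $f$, and subtract its output from $u$. Its matrix product with a unit vector $v$ is computed as $\lambda_j'v+\mathsf{Grad}_{j-1}(\theta r_{j-1}v;\ \theta,\ \theta\lambda_{j-1}r_{j-1})/(\theta r_{j-1})$. Other vectors are normalized first.
> 5. Return $\lambda_j'(x-u)$.

> **Algorithm 2** Local search with random moves, stopped after $T$ queries
>
> 1. Run $\lceil\log_2(2/\delta)\rceil$ trials. Each starts with the anchor at the origin and has $\lceil2\Delta/D\rceil$ rounds of lines 2–4.
> 2. Run a local search at the anchor. If $\kappa=\kappa_0$, this is the call $\mathsf{Grad}_J(0;\theta,\theta\epsilon)$. Otherwise it is the search in Step 3 of Appendix A.2.
> 3. If some measurement $\hat g$ with tolerance $\zeta$ satisfies $\|\hat g\|+\zeta\le4^{J+2}\epsilon$, declare *success* and make all remaining queries at its point.
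> 4. Otherwise move the anchor at random, so that every objective consistent with this round's measurements decreases by at least $D$ in expectation.

**Theorem 7.** Suppose that Assumptions 1 and 3 hold. For every $\nu>0$ there is a $J$ such that, for any $\delta\in(0,1)$, the queries of Algorithm 2 satisfy, with probability at least $1-\delta$,
$$\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^q\le C_\nu\,T^{-q/E+\nu}\log^2\frac2\delta .$$

**Remark 8.** Since $E<\beta+2$, Theorem 7 improves the exponent of [11] for every $\alpha$. The overshooting occurs in line 4 of Algorithm 1. A matrix product is always measured at radius $\theta r_{j-1}$, however small the vector being multiplied.

The local search only has to work when the anchor is within $D$ of the global minimum value. If it fails, a separation argument shows that the move in line 4 of Algorithm 2 exists. We do not claim that this move can be computed efficiently. Theorem 7 concerns oracle complexity.

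### 4.3 Summary of Results

**Table 1.** The optimal exponent $2/E$ for $q=2$. The last column compares it with the single-point exponent $2/(\beta+1+1/p)$.

| Ref. | Smoothness | Tail index | Exponent | Equal to single-point exponent? |
|---|---|---|---|---|
| [11, 17] | $p=1$ | $1<\alpha\le2$ | $\frac{2\alpha-2}{3\alpha-2}$ | yes |
| Ours | $p=2$ | $\frac95<\alpha\le2$ | $\frac8{15}$ | no |
| | $p=2$ | $1<\alpha\le\frac95$ | $\frac{4\alpha-4}{5\alpha-3}$ | yes |
| | $p\ge3$ | $\frac74<\alpha\le2$ | $\frac6{11}$ | no |
| | $p=3$ | $1<\alpha\le\frac74$ | $\frac{6\alpha-6}{7\alpha-4}$ | yes |
| | $p\ge4$ | $\frac65\le\alpha\le\frac74$ | $\frac{6\alpha-6}{7\alpha-4}$ | no |
| | $p\ge4$ | $1<\alpha<\frac65$ | $2\big/\big(\beta+2-\frac{(p-1)(\beta-2)}{p\beta-6}\big)$ | no |

Thus, when $\alpha>9/5$, no modification of clipped SGD reaches the rate of [6] in the squared criterion of [11]. For $q=1$, the criterion used in [11] for momentum, the exponent of [6] is attainable for every $\alpha$. In that case, derivatives beyond the third help exactly when $\alpha<3/2$.

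## 5 Conclusions

We have determined the optimal exponent of the average gradient norm at the query points, for every order of smoothness and every tail index. Heavier tails slow every method, but they also make higher derivatives useful. It remains open to remove the factor $T^\nu$ and to make the method computationally efficient.

## 6 Auxiliary Lemmas

**Lemma 9.** Suppose that $\mathbb E\|X\|^\alpha\le1$ and $\zeta\le1$. Clip $C\zeta^{-\beta}\log(2/\delta')$ independent copies of $X$ at level $\tau=(2/\zeta)^{1/(\alpha-1)}$. With probability at least $1-\delta'$, their mean is within $\zeta$ of $\mathbb EX$.

*Proof.* The bias is at most $\tau^{1-\alpha}=\zeta/2$, and the clipped second moment is at most $\tau^{2-\alpha}=\tau\zeta/2$. By Bernstein's inequality in Hilbert space [12], the mean of $N$ copies deviates from its expectation by at most $C\sqrt{\tau\zeta\log(2/\delta')/N}+C\tau\log(2/\delta')/N$. Finally, $\tau/\zeta\le C\zeta^{-\beta}$. ∎

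**Lemma 10.** Let $S$ be symmetric with spectrum in $[a,4Ba]$, and suppose that products $Sv$ are available with error at most $CB^{-3}a\|v\|$. For large $B$, a fixed sequence of $O(\sqrt B\log B)$ products yields, from any $f$, a vector $v$ with $\|Sv-f\|\le\|f\|/B$.

*Proof.* The Chebyshev residual polynomial gives a polynomial $P$ of degree $m=O(\sqrt B\log B)$ with $|1-xP(x)|\le1/(2B)$ on $[a,4Ba]$. Since $|P|\le2/a$ there, its Chebyshev coefficients are at most $4/a$.

Map the interval to $[-1,1]$, let $\tilde S$ be the image of $S$, and compute the vectors $T_i(\tilde S)f$ by the three-term recurrence. Each product has relative error $O(B^{-4})$. Errors propagate through Chebyshev polynomials of the second kind, which are bounded by $m+1$. By induction, each computed vector has error $O(m^2B^{-4})\|f\|$. The additional residual is $O(m^3B^{-3})\|f\|\le\|f\|/(2B)$. ∎

## A Proofs

### A.1 Proof of Theorem 5

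We first turn a deterministic chain into a lower bound for all algorithms.

**Lemma 11.** Let $\epsilon,\chi\in(0,1]$. Let $h\ge0$ be a smooth function of blocks $y_1,\dots,y_k$, each of dimension at most three, with $h(0)\le C$ and $\|D^nh\|\le C$ for $2\le n\le p+1$. Suppose that whenever $0\le j<k$ and $y_{>j}=0$,
$$\nabla_{>j+1}h(y)=0,\qquad\|\nabla h(y)\|\ge c\epsilon\sqrt{1+h(y)}.\tag{1}$$
Suppose also that either $\chi=1$ or, at the same points,
$$\|\nabla_{j+1}h(y)\|^\beta\le C\chi\|\nabla h(y)\|^q.\tag{2}$$
Then, in any dimension exceeding a polynomial in $k,T,1/\epsilon$, every algorithm has an instance satisfying Assumptions 1 and 3 on which $T\mathcal A_T\ge c\min\{T\epsilon^q,k/\chi\}$ with probability at least $1/2$.

*Proof.* **The objective.** Let $U=(U_1,\dots,U_k)$ be a uniformly random matrix with orthonormal columns. Write $y=U^\top x$ and $x_\perp=x-Uy$, and define
$$F(x)=\sqrt{1+h(y)+\|x_\perp\|^2}.$$
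The function $F^2$ is nonnegative and $C$-smooth, so $\|\nabla(F^2)\|\le CF$. The chain rule then gives $\|D^nF\|\le C$ for $1\le n\le p+1$, and $\|\nabla^2F\|\le C/F$.

Let $\tau=c_1\epsilon/T$ with $c_1$ small. Let $j=j(x)$ be the least index with $\|y_{>j}\|\le\tau\|x_\perp\|$. Obtain $\tilde x,\tilde y$ from $x,y$ by setting $y_{>j}=0$. The Hessian bound gives $\|\nabla F(x)-\nabla F(\tilde x)\|\le C\tau$. Hence $\nabla F(x)=v_0+v_1+v_2$, where
$$v_0=\frac{U_{\le j}\nabla_{\le j}h(\tilde y)+2(x-U_{\le j}y_{\le j})}{2F(\tilde x)},\qquad v_1=\frac{U_{j+1}\nabla_{j+1}h(\tilde y)}{2F(\tilde x)},\qquad\|v_2\|\le C\tau .$$
Here $v_1=0$ if $j=k$. If $j<k$, then (1) gives $\|\nabla F(\tilde x)\|\ge c\epsilon$, and so
$$\|\nabla F(x)\|\ge\tfrac12\|\nabla F(\tilde x)\|\ge c\epsilon,\qquad\|v_1\|^\beta\le C\chi\|\nabla F(x)\|^q.\tag{3}$$
The last inequality follows from (2), $F\ge1$ and $\beta\ge q$. When $\chi=1$, it follows from $\|v_1\|\le\|\nabla F(\tilde x)\|\le C$.

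**The oracle.** Let the constant $G_0$ bound all three vectors. For $v\neq0$, let $\mathsf m(v)$ equal $v/\pi$ with probability $\pi=(\|v\|/G_0)^\beta$, and zero otherwise. Put $\mathsf m(0)=0$. Then $\mathbb E\,\mathsf m(v)=v$ and $\mathbb E\|\mathsf m(v)\|^\alpha\le G_0^\alpha$. The oracle returns $v_0+\mathsf m(v_1)+\mathsf m(v_2)$. After multiplying $F$ and the oracle by a small constant, both assumptions hold.

The term $\mathsf m(v_2)$ is ever nonzero with probability at most $CT\tau\le0.1$. We may therefore analyze the oracle without it. Call a nonzero $\mathsf m(v_1)$ a *signal*.

**Signals are needed for progress.** Let $n_t$ be the number of signals before time $t$. We claim that, with probability at least $0.9$, $j(\mathbf w_t)\le n_t$ for all $t\le T$.

Stop the process at the first violation. Disclose $U^\top\mathbf w_t$ after each query, and disclose the next block of $U$, column by column, after each signal. Before stopping, these disclosures determine the replies. Let $\mathcal V$ be the span of the queries and disclosed columns so far, with projection $P$. Replacing $U$ by $OU$, for an orthogonal $O$ that fixes $\mathcal V$ pointwise, changes neither the disclosures nor the signal probabilities. So the conditional law of $U$ is invariant under such maps.

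Build an orthonormal basis of $\mathcal V$ by Gram–Schmidt, and put $\sigma=\tau^2/(12k)$. If a query contributes a basis vector $e$, invariance gives $\mathbb E\langle u,e\rangle^2\le1/(d-T-3k)$ for every undisclosed column $u$. For polynomially large $d$, Markov's inequality shows that, with probability $0.9$, these contributions total at most $\sigma/2$ for every column.

On this event, induction gives $\|Pu\|^2\le\sigma$ for every undisclosed $u$. Indeed, disclosing a column $u'$ increases $\|Pu\|^2$ by $\langle Pu,Pu'\rangle^2/(1-\|Pu'\|^2)\le2\sigma^2$, and $6k\sigma^2\le\sigma/2$. Each query, with its disclosed components removed, lies in $\mathcal V$. Thus
$$\|y_{>n_t}\|^2\le3k\sigma\big(\|x_\perp\|^2+\|y_{>n_t}\|^2\big),$$
which implies $j(\mathbf w_t)\le n_t$.

**Counting signals.** Count the signals at times $t$ for which $\sum_{i\le t}\|\nabla F(\mathbf w_i)\|^q\le c_2k/\chi$. By (3), their expected number is at most $Cc_2k$. For small $c_2$, there are fewer than $k$ of them with probability $0.9$.

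With probability at least $0.7$, therefore, either $T\mathcal A_T>c_2k/\chi$ or $j(\mathbf w_t)<k$ for all $t$. In the second case (3) gives $\mathcal A_T\ge c\epsilon^q$. Averaging yields a fixed $U$ with the same guarantee. ∎

We now construct two chains.

**Step 1: one link.** Write $\xi=(s,a,b)$ and $\zeta=(a,b)$. The curve $n(s)=(s,s^2)/(1+s^2)$ lies on the circle $\|\zeta\|^2=b$. Put $e=\zeta-n(s)$ and
$$W(\xi)=(1+s^2)\|e\|^2+(\|\zeta\|^2-b)^2 .$$
The first term equals $(1+s^2)\|\zeta\|^2-2sa-2s^2b+s^2$, so $W$ is a quartic polynomial. The $\zeta$-Hessians of its two terms are at least $2I$ and $-I$. Hence $W$ is convex in $\zeta$, and it vanishes at $e=0$. The second term is at least $c\|e\|^4$ when $\|e\|\ge4$. Consequently
$$c\|e\|^2(1+\|\xi\|^2)\le W\le\|e\|\,\|\nabla_\zeta W\|.\tag{4}$$
Consider the vector field
$$V=\partial_s+\frac2{1+s^2}\Big[\big(\tfrac12-b\big)\partial_a+a\,\partial_b\Big].$$
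It rotates $\zeta$ and $n(s)$ about $(0,\frac12)$ at the same speed. It therefore preserves $\|e\|$ and $\|\zeta\|^2-b$, and $VW=2s\|e\|^2$.

Let $\Upsilon(s)=\int_2^su^2(u-2)\,du\ge0$. Let $\Gamma$ be smooth, even and convex, zero on $[-1,1]$, and equal to $s^4$ minus a constant for $|s|\ge2$. For $\Lambda\ge1$ and $\varrho\ge4$, define
$$\Theta(s)=\Upsilon(s)+\Lambda\varrho^4\Gamma(s/\varrho),\qquad\Pi=\Lambda W+\Theta,\qquad\Omega=2\Lambda\varrho^4\Big(\sqrt{1+\Pi/(\Lambda\varrho^4)}-1\Big).$$
The constants in this step do not depend on $\Lambda$ or $\varrho$.

As a function of $\xi'=\xi/\varrho$, the expression under the root is comparable to $1+\|\xi'\|^4$. Its $n$-th derivative is $O((1+\|\xi'\|)^{\max(4-n,0)})$. The chain rule gives
$$\|D^n\Omega\|\le C_n\Lambda\varrho^{4-n}\qquad(n\ge2).\tag{5}$$
Moreover, $\nabla\Omega=\omega\nabla\Pi$ and $\Omega\le2\omega\Pi$, where $\omega\le1$ is comparable to $(1+\|\xi\|^2/\varrho^2)^{-1}$.

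We claim that $\Pi\le C+C(1+\|\xi\|)\|\nabla\Pi\|$. The term $\Lambda W$ is covered by (4). For $\Theta$ there are three cases.

- If $|s|\le4$, then $\Theta\le C$.
- If $4<|s|\le\|e\|$, then $\Theta\le C\Lambda s^4\le C\Lambda W$.
- Otherwise $\|V\|\le C$, and $\Theta\le Cs\Theta'\le Cs\,V\Pi\le C|s|\,\|\nabla\Pi\|$.

Combining the claim with $\Pi\ge c\|\xi\|^4-C$ and (4), we obtain
$$\Omega\le C+C(1+\|\xi\|)\|\nabla\Omega\|,\tag{6}$$
$$\|\nabla\Omega\|\ge c\|\xi\|\min\{\|\xi\|,\varrho\}^2\quad\text{if }\|\xi\|\ge C,\tag{7}$$
$$\|\nabla\Omega\|\ge c\Lambda\|e\|\min\{1+\|\xi\|,\varrho\}^2.\tag{8}$$

**Step 2: the chain.** Let $\psi_0$ be smooth and odd, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$, with $0\le\psi_0'\le1$. Put $\psi(x)=\ell\psi_0(x/\ell)$, where $\ell=\infty$ means the identity. With $b_0=1$ and $\mu\in(0,1]$, define
$$\bar h(\xi_1,\dots,\xi_K)=\sum_{i=1}^K\big[\Omega(\xi_i)+\mu Q(b_{i-1},s_i)\big],\qquad Q(b,s)=\tfrac12(b^2+s^2)-\psi(b)\psi(s)\ge0 .$$
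We will fix a small constant $\mu$, and then require $\Lambda,\varrho,\ell\ge C_0$ for a large constant $C_0$.

Let $X=\|\nabla\bar h\|$ and $Z=\max\{1,\max_i\|\xi_i\|\}$. Then $\|\nabla\Omega(\xi_i)\|\le X+4Z$. If $Z$ exceeds an absolute constant, (7) applied to the largest block gives $8Z\le X+4Z$. Together with (6), this yields
$$Z+\max_i\|\nabla\Omega(\xi_i)\|\le C(1+X),\qquad\bar h\le CK(1+X)^2.\tag{9}$$

Next we show that $X\ge c$ whenever $s_K=0$. We may assume $X\le1$. By (9), all blocks are bounded by an absolute constant. So $\psi$ acts as the identity, the $\Gamma$ terms vanish, and $\omega\ge c$. By (8), $\|e_i\|\le C/\Lambda$.

Let $i$ be the first index with $|s_i|<1$. Then $b_{i-1}\ge\frac12-C/\Lambda\ge\frac13$ and $|a_i|\le|s_i|+C/\Lambda$. Applying $V$ in block $i$ gives
$$V\bar h=\omega\big(2\Lambda s_i\|e_i\|^2+s_i^2(s_i-2)\big)+\mu(s_i-b_{i-1})+\mu(b_i-s_{i+1})\frac{2a_i}{1+s_i^2},$$
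where the last term is absent if $i=K$. Therefore
$$V\bar h\le-cs_i^2+C\mu|s_i|-\frac\mu3+\frac C\Lambda\le C\mu^2-\frac\mu3+\frac C\Lambda\le-\frac\mu6 .$$
Since $\|V\|\le C$, we get $X\ge c$.

**Step 3: scaling.** Let $\gamma=\epsilon^{\kappa_0}$ or $\gamma=\epsilon^\kappa$. Set
$$r=\epsilon/\gamma,\qquad R=\gamma^{1/(p-1)},\qquad K=\lceil\gamma/\epsilon^2\rceil,\qquad h(y)=\gamma r^2\,\bar h(y/r).$$
Since $\kappa\le1-1/p$, we have $r\le R\le1$, with $r=R$ when $p\le3$. For $p=2$, take $\Lambda=\varrho=C_0$. For $p\ge3$, we have $\gamma\le r^2$, and we take $\Lambda=C_0r^2/\gamma$ and $\varrho=C_0/r$. Let $\ell=C_0R/r$ or $\ell=\infty$.

Each variable occurs in boundedly many terms. So (5) gives, for $2\le n\le p+1$,
$$\|D^nh\|\le C\gamma r^{2-n}\Lambda\varrho^{4-n}+C\gamma R^{2-n}\le C .$$
Also $h(0)\le C$ and $\|\nabla h\|=\epsilon X$. Since $\nabla\Omega(0)=0$, the first part of (1) holds. The second part follows from (9) and $X\ge c$.

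**Step 4: the term $\beta-\kappa$.** Take $\gamma=\epsilon^\kappa$ and $\ell=C_0R/r$. If $y_{>j}=0$, then $\|\nabla_{j+1}h\|=\mu\epsilon Y$, where $Y=|\psi(b_j)|\le\min\{|b_j|,2\ell\}$. We claim that $Y^{\beta/q}\le CX$.

If $Y\le2$ or $p\le3$, this follows from $X\ge c$. Otherwise $\|e_j\|\ge|b_j|/2$ and $Y\le2\varrho$, so (8) and (9) give $\Lambda Y^3\le CX$. This proves the claim when $\beta\le3q$. When $\beta>3q$, the definition of $\kappa$ says that
$$R^{p\beta-3q}=\epsilon^{\beta-q}.\tag{10}$$
Since $R/r=R^p/\epsilon$, identity (10) is equivalent to $(R/r)^{\beta/q-3}=r^2/\gamma$. Hence $Y^{\beta/q-3}\le C\Lambda$, and the claim follows again.

Thus (2) holds with $\chi=\epsilon^{\beta-q}$. Apply Lemma 11 with $k=K$ and $\epsilon=T^{-1/(2+\beta-\kappa)}$. It gives $\mathcal A_T\ge cT^{-q/(2+\beta-\kappa)}$.

**Step 5: the term $q-\kappa_0/2$.** Take $\gamma=\epsilon^{\kappa_0}$, $\ell=\infty$ and $m=\lceil\gamma^{-1/2}\rceil$. Replace each $Q(b,s)=\frac12(b-s)^2$ by
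$$\frac m2\sum_{l=1}^m(v_l-v_{l-1})^2,\qquad v_0=b,\quad v_m=s,\quad v_l=\sqrt m\,x_l\ \ (0<l<m).$$
The $x_l$ are new one-dimensional blocks, placed in order between the two links. After scaling, these quadratics have Hessian $O(\gamma m^2)=O(1)$.

Let $x_l'=x_l-m^{-1/2}(b+l(s-b)/m)$, with $x_0'=x_m'=0$. This change of variables and its inverse are $C$-Lipschitz. In the new variables the chain equals $\bar h(\xi)+\mu\mathcal Q(x')$, where $\mathcal Q$ sums $\frac{m^2}2(x_l'-x_{l-1}')^2$ over all paths. The Hessian of $\mathcal Q$ is at least $4I$, so $\mathcal Q\le\|\nabla\mathcal Q\|^2$.

Hence (1) still holds, now with $k=Km\ge\epsilon^{\kappa_0/2-2}$. The value $h(0)$ grows by at most $m\gamma r^2\le C$. Apply Lemma 11 with $\chi=1$ and $\epsilon=T^{-1/(2+q-\kappa_0/2)}$. It gives $\mathcal A_T\ge cT^{-q/(2+q-\kappa_0/2)}$. The stronger of the bounds in Steps 4 and 5 is the theorem. ∎

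### A.2 Proof of Theorem 7

Constants may now depend on $J$. Since $\mathcal A_T\le1$, we may assume that $T$, and hence $B$, is large. The *cost* of a set of queries is the sum of $\|\nabla F\|^q$ over them. The symbol $\lesssim$ hides constants, powers of $\log T$, and one factor $\log(2/\delta)$. Our parameters satisfy
$$\epsilon\le\lambda_Jr_J,\qquad D\le\theta^4\lambda_Jr_J^2 .$$
These are equalities if $\kappa=\kappa_0$. Otherwise $r_J=R:=\gamma^{1/(p-1)}$, and they follow from $\epsilon\le R^p$.

Call a function *admissible* if its gradient has norm at most $1$ and its derivatives of orders $1,\dots,p$ are $1$-Lipschitz. Call the anchor *low* if its value is within $D$ of the infimum.

In Steps 1–3, $F$ is admissible and every measurement is within its tolerance. The cost bounds hold for any anchor, because all loops have fixed maximal lengths. The accuracy statements assume a low anchor, so we normalize to $F\ge0$ and $F(0)\le D$.

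**Step 1: local envelopes.** Let $\mathcal B_j=\{\|x\|\le\theta r_j\}$. We construct maps $g_j$ on $\mathcal B_j$ and symmetric matrices $M_j$ such that
$$\|g_j(0)\|\le C\sqrt{\lambda_jD}\le C\theta^2\lambda_jr_j,\qquad\|\nabla g_j-M_j\|\le C\theta\lambda_j,\qquad-\tfrac{\lambda_J}2I\preceq M_j\preceq\lambda_jI,\tag{11}$$
$$g_j(x)=g_{j-1}(u^*)\quad\text{for }u^*=x-g_j(x)/\lambda_j'\quad(j\ge1).\tag{12}$$

Put $H=\nabla^2F(0)$ and $\bar p=\min(p,3)$. Taylor's formula gives $0\le F(v)+F(-v)\le2D+v^\top Hv+\|v\|^{\bar p+1}$. Taking $\|v\|=\theta r_J$ shows that $H\succeq-3\theta\lambda_JI$. So (11) holds for $g_0=\nabla F$ and $M_0=H$.

For $j\ge1$, let $A=H+\lambda_jI\succeq\lambda_jI/2$, and rescale:
$$y=r_j\sqrt{\lambda_j}\,A^{-1/2}z,\qquad\phi(z)=\frac{F(y)+\frac{\lambda_j}2\|y\|^2}{\lambda_jr_j^2}.$$
Then $\|y\|\le\sqrt2\,r_j\|z\|$, $\phi\ge0$, $\phi(0)\le\theta^4$ and $\nabla^2\phi(0)=I$. Since $\lambda_jr_j^2=r_j^{\bar p+1}$, the derivatives of $\phi$ of orders $\bar p,\dots,p$ are $C$-Lipschitz.

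If $\bar p=3$, the inequalities $\phi(\pm z)\ge0$ bound $|\langle\nabla\phi(0),z\rangle+\frac16D^3\phi(0)[z,z,z]|$ on the unit ball. Comparing $z$ with $z/2$ and polarizing gives $\|D^3\phi(0)\|\le C$. In all cases, then, $\nabla^2\phi$ is $C$-Lipschitz on the unit ball. Nonnegativity now gives $\|\nabla\phi(0)\|\le C\sqrt{D/\lambda_j}/r_j$.

Fix $c_0$ such that $\phi$ is $\frac12$-strongly convex on $\|z\|\le c_0$, and let $\mathcal E_j$ be the corresponding ellipsoid of points $y$. For $x\in\mathcal B_j$, minimize $F(y)+\frac{\lambda_j}2\|y-x\|^2$ over $\mathcal E_j$. The minimizer $y_j(x)$ is interior, and its rescaled version satisfies
$$\nabla\phi(z)=\frac{\sqrt{\lambda_j}}{r_j}A^{-1/2}x,\qquad\|z\|\le\frac{C\big(\|x\|+\sqrt{D/\lambda_j}\big)}{r_j}\le C\theta.\tag{13}$$
Let $\Psi_j(x)\ge0$ be the minimum value, so that $\Psi_j(0)\le D$. Define
$$g_j(x)=\nabla\Psi_j(x)=\lambda_j(x-y_j(x))=\nabla F(y_j(x)),\qquad M_j=\lambda_jHA^{-1}.$$
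The Jacobian of $y_j$ is $\lambda_jA^{-1/2}(\nabla^2\phi(z))^{-1}A^{-1/2}$, which is within $C\theta$ of $\lambda_jA^{-1}$. Together with (13), this proves (11).

By (11), $\|u^*\|\le C\theta r_j\le\theta r_{j-1}/2$. For $j=1$, we have $u^*=y_1(x)$, which gives (12). For $j\ge2$, we have $\mathcal E_j\subset\mathcal E_{j-1}$, because $H+\lambda_{j-1}I\preceq2BA$ and $\lambda_{j-1}r_{j-1}^2\ge B^2\lambda_jr_j^2$. Moreover, $1/\lambda_j=1/\lambda_j'+1/\lambda_{j-1}$. Hence $y_j(x)$ satisfies the stationarity equation for $y_{j-1}(u^*)$, and (12) follows by uniqueness.

**Step 2: analysis of Algorithm 1.** Let $x\in\mathcal B_j$, $\vartheta\le\theta$ and $s\le\theta\lambda_jr_j$. Put $N=\|g_j(x)\|+s$. We prove by induction that $\mathsf{Grad}_j(x;\vartheta,s)$ has two properties:

- **(a)** Its output is within $\vartheta N$ of $g_j(x)$.
- **(b)** One of its measurements satisfies $\|\hat g\|+\zeta\le3\cdot4^jN$.

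For $j=0$, the stopping rule ensures $z\le N$, which gives both.

For $j\ge1$, let $S=M_{j-1}+\lambda_j'I$. Its spectrum lies in $[\lambda_j/2,2\lambda_{j-1}]$. By (11) and (a), the products in line 4 approximate $Sv$ within $C\theta\lambda_{j-1}\|v\|$. So Lemma 10 applies.

Let $\mathsf e=\|S(u-u^*)\|$, so that $\|u-u^*\|\le2\mathsf e/\lambda_j$. By (12), the map $u\mapsto g_{j-1}(u)+\lambda_j'(u-x)$ vanishes at $u^*$. By (11), it is within $C\theta B\mathsf e$ of $S(u-u^*)$. Hence
$$\|g_{j-1}(u)\|+s\le N+6\mathsf e,\qquad\|f-S(u-u^*)\|\le CB^{-3}\mathsf e+\vartheta N/100 .$$
One update therefore gives
$$\mathsf e_{\rm new}\le2\mathsf e/B+\vartheta N/50 .$$
Initially $\|u-u^*\|\le N/\lambda_j$ and $\mathsf e\le2BN$. Afterwards $\mathsf e\le5N$. All iterates thus have norm at most $C\theta r_j$ and stay in $\mathcal B_{j-1}$.

Both before and after the last update, $\mathsf e\le\vartheta N/4$. The output error is $\lambda_j'\|u-u^*\|\le4\mathsf e$, which proves (a). The last call in line 3 has $\|g_{j-1}(u)\|+s\le4N$, which proves (b).

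We turn to the cost. When $j=0$ and stage $z$ is reached, $\|\nabla F(x)\|\le5z$ and $z>s/2$. That stage uses $\lesssim(\vartheta z)^{-\beta}$ queries. Since $q\le\beta$, the call costs $\lesssim\vartheta^{-\beta}s^{q-\beta}$.

For $j\ge1$, there are $O(\log T)$ calls in line 3 and $O(\sqrt B\log^2T)$ calls in line 4. By induction, the cost is
$$\lesssim\vartheta^{-\beta}s^{q-\beta}+\theta^{-2\beta}\sum_{i<j}B^{(j-i)/2}(\lambda_ir_i)^{q-\beta}.$$
The summands form a geometric sequence, so
$$\text{cost of }\mathsf{Grad}_J(x;\vartheta,s)\lesssim\vartheta^{-\beta}s^{q-\beta}+\theta^{-2\beta}\big(\lambda^{-1/2}+(\lambda r_J)^{q-\beta}\big).\tag{14}$$

**Step 3: the local search.** We show that the search succeeds at a low anchor, and that at any anchor
$$\text{cost of the search}\lesssim\theta^{-2\beta-4}D\,\epsilon^{q-E}.\tag{15}$$

Suppose first that $\kappa=\kappa_0$. Then $\|g_J(0)\|\le\epsilon$ by (11), so (b) gives success. By (14), the cost is $\lesssim\theta^{-2\beta}(\gamma^{-1/2}+\epsilon^{q-\beta})$, which implies (15).

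Now let $\kappa>\kappa_0$. Then $\lambda=R^2\ge\gamma$. The radius $\rho=\epsilon/\gamma$ satisfies $\rho\le R$, $\rho^p\le\epsilon$ and $\sqrt{D/\lambda}\le\theta^2\rho$. The search will run normalized gradient descent on $\Psi_J$, estimating changes in $g_J$ by interpolation from distant points.

*A smooth surrogate.* Replace $F$ by its Taylor polynomial of degree $p$ at the anchor, and let $\bar\phi$ be the resulting version of $\phi$ at level $J$. By Step 1, $\bar\phi$ has bounded coefficients and Hessian $I$ at zero. So $\nabla\bar\phi$ has a local inverse whose derivatives of each order are bounded by constants.

Define $\bar g$ as we defined $g_J$, using $\bar\phi$ in (13). Taylor's formula gives $\|\nabla\phi(z)-\nabla\bar\phi(z)\|\le CR^{p-3}\|z\|^p$. Undoing the rescaling, we obtain on $\mathcal B_J$
$$\|D^n\bar g\|\le C_n\lambda R^{1-n},\qquad\|g_J(x)-\bar g(x)\|\le C(\|x\|+\theta^2\rho)^p.\tag{16}$$

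*Estimating differences.* Let $x$ and $x'=x+tv$ have norm at most $8\theta^4\rho$, where $\|v\|=1$ and $t\ge0$. Put $n=pJ$ and $h=\theta R/(2n)$. For $i=0,\dots,n$, call $\mathsf{Grad}_J(x+ihv;\vartheta,\theta\lambda R)$. Interpolate the replies at the nodes $ih$ by a polynomial $P$ of degree $n$, and set
$$\mathsf{Diff}(x,x';\vartheta)=P(t)-P(0).$$

By (a) and (16), each reply is within $C\vartheta\theta\lambda R+C(\theta R)^p$ of the value of $\bar g$. The weights of the replies in $P(t)-P(0)$ have absolute sum at most $Ct/h$. The interpolation remainder for $\bar g$ is at most $Ct\lambda\theta^n\le Ct\gamma$. Thus
$$\|\mathsf{Diff}(x,x';\vartheta)-(\bar g(x')-\bar g(x))\|\le C\|x'-x\|(\vartheta\lambda+\gamma).\tag{17}$$

*The search.* Start at the anchor, and run stages with $s=2^i\epsilon$ decreasing from $s\in[1,2)$ to $s=\epsilon$. A stage starts at the current point $x_0$ and sets $\hat g_0=\mathsf{Grad}_J(x_0;\theta,\theta\epsilon)$. While $\|\hat g_l\|>s$, and for at most $\lambda/\gamma$ steps, it moves to
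$$x_{l+1}=x_l-\eta\,\hat g_l/\|\hat g_l\|,\qquad\eta=s/(2\lambda).$$
For $l\ge1$, let $m$ be the largest power of two dividing $l$, and use
$$\hat g_l=\hat g_{l-m}+\mathsf{Diff}(x_{l-m},x_l;\theta/m).$$
After the last stage, call $\mathsf{Grad}_J(x;\theta,\theta\epsilon)$ at the final point $x$.

We verify inductively that each stage starts with $\|g_J(x_0)\|\le4s$, that $\|\hat g_l-g_J(x_l)\|\le s/4$, and that $\|x_l\|\le8\theta^4\rho$.

By (a), the estimate $\hat g_0$ has error at most $5\theta s$. Each $\hat g_l$ adds $O(\log T)$ differences to it. By (17), each has error at most $Cm\eta(\theta/m)\lambda+C\theta^4\rho\gamma\le C\theta s$. The values of $\bar g$ telescope, and (16) bounds the two endpoint errors by $C\theta\epsilon$. So the total error is at most $s/4$.

When a step is taken, (11) gives $\eta\le C\theta^2R$, so the step stays in $\mathcal B_J$. Since $g_J$ is $2\lambda$-Lipschitz, it decreases $\Psi_J$ by at least $\frac34\eta s-\lambda\eta^2=\eta s/4$. A stage therefore has length at most $4D/s$. It stops within $8\lambda D/s^2\le8\theta^4\lambda/\gamma$ steps, at a point with $\|g_J\|\le2s$. The total length is at most $8D/\epsilon=8\theta^4\rho$. This completes the induction. The final point has $\|g_J\|\le2\epsilon$, so (b) gives success.

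For the cost, note that $\lambda^{-1/2}\le(\lambda R)^{q-\beta}\le\epsilon^{q-\beta}$. By (14), each direct call costs $\lesssim\theta^{-2\beta}\epsilon^{q-\beta}$. A difference with a given $m$ costs $\lesssim\theta^{-2\beta}m^\beta(\lambda R)^{q-\beta}$, and occurs at most $\lambda/(\gamma m)$ times per stage. Summing over powers of two $m\le\lambda/\gamma$ and over stages gives
$$\lesssim\theta^{-2\beta}(\lambda/\gamma)^\beta(\lambda R)^{q-\beta}=\theta^{-2\beta}R^{3q-p\beta}=\theta^{-2\beta}\epsilon^{q-\beta},$$
by (10). This proves (15).

**Step 4: the random move.** Suppose that a round ends without success. Let $\mathcal K$ be the set of admissible functions that vanish at the anchor and agree with all of the round's measurements within their tolerances. This set is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

The search is a deterministic function of the measurements, so Step 3 applies to every member of $\mathcal K$. The anchor is therefore low for none of them. That is, each $F'\in\mathcal K$ takes a value below $-D$.

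By compactness, finitely many points $x_1,\dots,x_n$ suffice to witness this for all $F'\in\mathcal K$. The compact convex set $\{(F'(x_i))_{i\le n}:F'\in\mathcal K\}$ is disjoint from $[-D,\infty)^n$. Separating the two sets gives a probability vector $\pi$ such that
$$\sum_i\pi_iF'(x_i)<-D\qquad\text{for every }F'\in\mathcal K .$$
Line 4 of Algorithm 2 moves to $x_i$ with probability $\pi_i$, and moves arbitrarily if $\mathcal K$ is empty. Rounding measurements to rational vectors leaves countably many transcripts, so this choice raises no measurability issue.

**Step 5: conclusion.** Call a round *unproductive* if it is completed without success and all its measurements are within tolerance. Conditionally on such a round, the move decreases $F$ by at least $D$ in expectation.

The quantity $F(\text{anchor})-\inf F$ is nonnegative, and it starts each trial at no more than $\Delta$. So the initial run of unproductive rounds in a trial has expected length at most $\Delta/D$. A whole trial is thus unproductive with conditional probability at most $1/2$, and all trials are unproductive with probability at most $\delta/2$.

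At most $T$ measurements are completed, so all are within tolerance with probability at least $1-\delta/2$. On the intersection of these two good events, the algorithm either reaches time $T$ while searching, or succeeds and then queries a point with $\|\nabla F\|\le C\epsilon$. By (15),
$$T\mathcal A_T\lesssim T\epsilon^q+\theta^{-2\beta-4}\epsilon^{q-E}\log\frac2\delta .$$
Here $\epsilon^{-E}=T$ and $\theta^{-1}\le T^{4/J}$. Choosing $J$ with $4(2\beta+4)/J<\nu$ proves the theorem. ∎
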